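# The best attainable accuracy in single-index regression with a multivariate response and normal predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the direction of a single-index regression can be estimated from $n$ observations on $p$ standard normal predictors. The response may have any dimension, and the link may be known or drawn from any prior. We show that the smallest attainable value of $1-R^2$ is located by maximizing a penalized log Bayes factor in a problem with one noisy predictor. For a target error $\delta$, the answer is exact up to factors $1\pm\epsilon$ in $p$ and $\delta$ and up to $\epsilon$ in probability, provided that $p\ge C(\epsilon)\log(2n/\delta)$. No smoothness, continuity or coverage condition is imposed, and $n$ need not be proportional to $p$. The minimax accuracy over any dominated class follows. Examples include a model in which pooled marginal slicing attains the optimal constant and models in which it misses the regression entirely.

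*Keywords:* Bayes factor; Dimension reduction; Minimax estimation; Multivariate response; Sliced inverse regression

## 1. Introduction

Sufficient dimension reduction replaces a predictor $Z\in\mathbb R^p$ by a few linear combinations that carry its information about a response $Y$ (Li, 1991; Cook, 1998). With one combination the model is
$$Y\perp Z\mid \beta'Z,\qquad \|\beta\|=1, \tag{1}$$
and an estimate $b$ is judged by $R^2(b)=(b'\beta)^2/b'b$.

When $Y$ has $q$ coordinates, slicing all of them creates exponentially many cells. Remedies include most predictable variates (Li et al., 2003), $k$-means slicing (Setodji and Cook, 2004), pooled marginal slicing (Saracco, 2005) and projective resampling (Li et al., 2008). Lue (2009) averages the sliced inverse regression (SIR) matrices of the separate coordinates, aiming to lose as little regression information as possible. Whether a method meets that aim can be decided only if the best accuracy allowed by the data is known.

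That accuracy has been found in special situations. Lin et al. (2021) obtained minimax rates, up to constants, for classes with a scalar response. Damian et al. (2024) bounded the sample size needed for a general link. Exact limits are available when the link is fixed and $n/p$ tends to a constant (Barbier et al., 2019). These limits give $R^2$ up to an additive $o(1)$, so they do not determine the error of a consistent estimator.

In this article we give one formula for every response and every prior on the link. We assume a single index, standard normal predictors and $\log(2n/\delta)=o(p)$, where $\delta$ is the target value of $1-R^2$. Suppose that only one predictor is observed, with squared correlation $t$ with the index. Let $\ell(t)$ be the log Bayes factor for its dependence on the response. Theorem 1 says that the best attainable $R^2$ is the point $t$ that maximizes
$$\ell(t)+\frac p2\{t+\log(1-t)\}. \tag{2}$$
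The statement has small *relative* error in $1-R^2$ and in $p$. It therefore gives rates together with their constants, including nonregular rates. It also covers links whose information is destroyed by any fixed amount of noise.

Section 2 describes the model and related work. Section 3 compares the likelihood ratio of the full data with (2). Section 4 derives the theorem and an estimator that attains it. Section 5 gives three examples, and Section 6 concludes.

Throughout, $\sigma$ is the uniform distribution on a unit sphere, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The abbreviation whp means "with probability tending to one".

## 2. General regression context

### 2.1. The model

Let $\mathbf Z$ be the $n\times p$ predictor matrix and put $u=\mathbf Z\beta$. Let $\mathbf Y$ be the record of all responses, with values in a standard Borel space. We assume that
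$$\mathbf Z=u\beta'+W(I-\beta\beta'),$$
where $W$ has independent $N(0,1)$ entries and is independent of $(u,\mathbf Y)$. The law $P$ of $(u,\mathbf Y)$ does not depend on $\beta$, and each $u_i$ is $N(0,1)$. Otherwise $P$ is arbitrary. A random sample from (1) with normal predictors gives a product law. A prior on the link gives a mixture of product laws.

Define
$$V(P,\delta)=\sup_{\hat\beta}\inf_\beta \Pr\{1-R^2(\hat\beta)\le\delta\},$$
where $\hat\beta$ may be randomized and may depend on $P$. Since the predictors can be rotated at random, the infimum may be replaced by the average over $\beta\sim\sigma$. We use this uniform distribution below.

### 2.2. Marginal slicing

The method of Lue (2009), called mrSIR, rests on the assertion that the central subspaces of the coordinates of $Y$ add up to the joint one. In general their sum is only contained in it. Let $Y_1$ be a fair sign independent of $Z$, and let
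$$Y_2=Y_1\operatorname{sign}(\beta'Z). \tag{3}$$
Each coordinate is independent of $Z$, but the pair is not. A general answer must therefore involve the joint law.

### 2.3. Exact limits

For a fixed link and $n$ proportional to $p$, the mean of (2) is the replica potential of statistical physics. Barbier et al. (2019) justified it. Aubin et al. (2018) treated several indices, and Chen and Xia (2021) treated multilayer models. Reeves (2020) allowed dependence in a related matrix model, subject to concentration of the log likelihood ratio. Krzakala et al. (2026) studied spectral estimators with vector responses in the proportional regime.

Our proof borrows several ideas.

- Restricting the likelihood to a given overlap with the truth follows El Alaoui and Krzakala (2018).
- The use of many equidistant samples comes from spin glasses (Subag, 2018).
- Montanari and Zhou (2022) applied Gordon's inequality to projections chosen from the data.
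- The lower bound in Proposition 1 is a Lindeberg-type version of the interpolation method.
- Artificial predictors were used by Luo and Li (2021) to estimate dimension.

## 3. The one-predictor Bayes factor

Given $(u,\mathbf Y)$, let $X_t$, $0\le t\le1$, be a Brownian bridge in $\mathbb R^n$ from $0$ to $u$. Then $X_t/\sqrt t$ is distributed as $\mathbf Zb$ for a unit vector $b$ with $b'\beta=\sqrt t$. Let $f_t$ be the conditional density of $X_t$ given $\mathbf Y$, relative to $N(0,tI)$. Put
$$\ell(t)=\log f_t(X_t),\qquad \ell(0)=0,\qquad c(t)=-\tfrac12\{t+\log(1-t)\}.$$
Under the *null law*, $X$ is a Brownian motion, or $\mathbf Z$ is a standard normal matrix, independent of $\mathbf Y$. The process $e^{\ell(t)}$, $t<1$, is the likelihood ratio of the path up to time $t$. It is a continuous martingale under the null law.

Call $t\in[0,1)$ a *record* for $k$ if $\ell(t)-kc(t)\ge\ell(s)-kc(s)$ for all $s\le t$. Define
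$$\Delta(k)=\inf\{1-t:\ t\text{ is a record for }k\}.$$
This is nondecreasing in $k$. If $\Delta(k)>0$, then $1-\Delta(k)$ is the last maximizer of $\ell-kc$.

We consider a sequence of problems with $\log(2n/\delta)=o(p)$. For now, assume that $u$ has a positive conditional density $f=f_1$; the Appendix removes this assumption. Then $f_t(x)=Ef(x+\sqrt{1-t}\,\xi)$ with $\xi$ standard normal. The log likelihood ratio of the data is
$$K=\log\int f(\mathbf Zb)\,d\sigma(b),$$
and the posterior density of $\beta$ is $e^{-K}f(\mathbf Zb)$.

If $M$ is the likelihood ratio of some data, and $G\ge0$ is a function of those data with null mean at most one, then Markov's inequality gives
$$\Pr(G>xM)\le 1/x. \tag{4}$$

Fix a small $\eta>0$. For $j\ge0$ put
$$t_j=1-e^{-\eta j},\qquad N_j=np\,e^{\eta j},\qquad r_j=\log N_j.$$
Then $\sum_jN_j^{-1}\to0$ and $c(t_{j+1})-c(t_j)\le\eta/2$. Constants in $O(\cdot)$ may depend on fixed parameters such as $\eta$, but not on $j,n,p$ or $P$. The bound $f_t(x)\le(1-t)^{-n/2}e^{\|x\|^2/2t}$, together with (4), gives
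$$E\,\ell(t_j)^2=O(N_j^2). \tag{5}$$

Let $\ell_j^*=\sup_{t\le t_j}\log\max\{f_t(X_t),f_t(-X_t)\}$. Let $h_j=h_j(u,\mathbf Y)$ be the least integer such that $\Pr(\ell_j^*>h_j\mid u,\mathbf Y)\le N_j^{-2}$. The $h_j$ are nonnegative and nondecreasing. Put
$$\psi_j=h_j-p\,c(t_j).$$

**Lemma 1.** *For each $t\in[t_{j+1},1)$, we have $\ell(t)\ge h_j-O(r_j)$ outside an event of probability $O(N_j^{-2})$.*

The proof is in the Appendix. It follows that whp
$$\sup_{t\le t_j}\ell(t)\le h_j\le\ell(t_{j+1})+O(r_j)\quad\text{for all }j. \tag{6}$$

### 3.1. A lower bound for $K$

**Lemma 2.** *Let $G\ge0$ be a function of $\mathbf Y$ and some columns of $\mathbf Z$, with null mean at most one. Let $\mathcal B_0$ be a set of unit vectors whose remaining coordinates have squared length at least $N_j^{-2}$. Suppose that $\Pr\{\log G<\tau(u,\mathbf Y)\mid\beta\}\le\pi$ for all $\beta\in\mathcal B_0$. Let $\mathcal B$ be the $N_j^{-C}$-neighbourhood of $\mathcal B_0$ in the sphere, for a large absolute constant $C$. Then*
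$$\Pr\{K<\tau+\log\sigma(\mathcal B)-r_j\}\le\pi+2/N_j .$$

**Proof.** Let $\tilde\beta$ be the part of $\beta$ corresponding to the columns used. Given $(u,\mathbf Y)$, these columns are normal with mean $u\tilde\beta'$. Their rows are independent with covariance $I-\tilde\beta\tilde\beta'\succeq N_j^{-2}I$. Moving $\beta$ by $N_j^{-C}$ changes this law by at most $1/N_j$ in total variation, on average over $u$. So the hypothesis holds on $\mathcal B$ with $\pi+1/N_j$ in place of $\pi$.

By (4), $\Pr\{G>N_je^K/\sigma(\mathcal B)\mid\beta\in\mathcal B\}\le1/N_j$. Finally, the law of $(K,u,\mathbf Y)$ given $\beta$ does not depend on $\beta$. ∎

**Proposition 1.** (a) *Whp, $K\ge\psi_j-p-O(r_j)$ for all $j$.* (b) *For any nonrandom sequence $j$ with $r_j=o(p)$, whp $K\ge\psi_j-5\eta p$.*

**Proof.** (a) Put $t=t_{j+1}$. Let $\mathcal B_0$ consist of the vectors with first coordinate $\sqrt t$, and let $G=f_t(\sqrt t\,\mathbf Z_1)$, where $\mathbf Z_1$ is the first column. Then $\log\sigma(\mathcal B)\ge\frac p2\log(1-t)-O(r_j)$. Apply Lemmas 1 and 2 and sum over $j$.

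(b) Put $d=1-t_j$ and $s=1-\eta d$. Let $j'$ be the first index with $t_{j'}\ge s$, so that $j'-j$ depends only on $\eta$. The event $B=\{\psi_{j'+2}\le\psi_j+2p\}$ is determined by $(u,\mathbf Y)$. Off $B$, part (a) gives the claim. Passing to subsequences, we may assume that $P(B)$ is bounded away from zero. In Steps 1–3, expectations and likelihood ratios refer to $P(\cdot\mid B)$, while $\ell$ and $h_j$ keep their original meaning.

*Step 1: a drift bound.* We use Föllmer's formula (see Lehec, 2013). For a mixture of Brownian bridges, the relative entropy with respect to Brownian motion on $[0,t]$ is
$$F(t)=\tfrac12\int_0^tE\|v_x\|^2dx.$$
Here $v_x$ is the conditional mean, given the past, of the remaining increment per unit time. It is a martingale.

Apply the formula given $\mathbf Y$ and average over $\mathbf Y$. Then $0\le F(t)-E\ell(t)\le-\log P(B)$. On $B$ we have $h_{j'+2}-h_{j'}=O(p)$. By Lemma 1, $\ell(t_{j'+2})-\ell(t_{j'+1})\le O(p)$ outside an event of probability $O(N_j^{-2})$. By (5), that event contributes $O(1)$ to the mean. Thus $F(t_{j'+2})-F(t_{j'+1})=O(p)$. Since $E\|v_t\|^2$ is nondecreasing,
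$$E\|v_s\|^2\le C_\eta\,p/d. \tag{7}$$

*Step 2: intermediate data sets.* Put
$$a=\max(0,1-d/\eta),\qquad S=1-a-3\eta d,\qquad \alpha=(t_{j+1}-a)/S.$$
Then $\alpha\ge t_j-\eta$ and $(1-\alpha)S=d(e^{-\eta}-3\eta)$. For small $\eta$ this gives
$$\tfrac12\log S-c(\alpha)\ge-c(t_j)-3\eta. \tag{8}$$

Fix $m\ge\eta^{-2}$. Divide $[a+2\eta d,s]$ into intervals $I_1,\dots,I_m$ of length $\lambda=S/m\le\eta d$. Let $I_i'\subset I_i$ have length $\alpha\lambda$, and write $X(I)$ for the increment over $I$. With $p_0=\lfloor(p-2)/m\rfloor$, take independent uniform unit vectors $\beta_i\in\mathbb R^{p_0}$ and standard normal matrices $W_i$. Set
$$\mathbf Z^i=\lambda^{-1/2}X(I_i)\beta_i'+W_i(I-\beta_i\beta_i').$$
For $A\in(a,a+2\eta d]$, let the data set $\mathcal H_i$ consist of
$$\mathbf Y,\quad (X_t)_{t\le A},\quad \mathbf Z^1,\dots,\mathbf Z^i,\quad X(I_{i+1}'),\dots,X(I_m').$$
Let $M_i$ be its likelihood ratio. Let $\mathcal C_i$ be the part common to $\mathcal H_{i-1}$ and $\mathcal H_i$.

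Put $\bar v_i=E\{X(I_i)\mid\mathcal C_i\}/\lambda$ and $w_i(A)=E\|\bar v_i\|^2$. The increments of $X$ are exchangeable, so $\bar v_i=E(v_s\mid\mathcal C_i)$. Hence $w_i$ is nondecreasing and obeys the bound (7).

Let $P_i$ be the law under which $\mathcal C_i$ is unchanged and, given $\mathcal C_i$, the increments on $I_i$ are Brownian with drift $\bar v_i$. Let $e_i$ be the relative entropy of the true law of these variables with respect to $P_i$. For $A\le a+\eta d$, exchange $I_i$ with $[A,A+\lambda]$. Föllmer's formula gives
$$e_i=\tfrac12\int_A^{A+\lambda}\{w_i(x)-w_i(A)\}\,dx\le\tfrac\lambda2\{w_i(A+\lambda)-w_i(A)\}.$$
Averaging over $A\in(a,a+\eta d)$ shows that we can fix $A$ with
$$\sum_ie_i\le C_\eta p/m,\qquad \sum_iEx_i^2\le C_\eta p,\qquad\text{where }x_i=\sqrt\lambda\,\|\bar v_i\|. \tag{9}$$

*Step 3: one replacement.* Compute the conditional log likelihood ratios given $\mathcal C_i$ as if $P_i$ were true. For $X(I_i')$ the result is $\alpha x_i^2/2+x_i\zeta_1$. For $\mathbf Z^i$ it is
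$$\log\int\exp(\sqrt\lambda\,\bar v_i'\mathbf Z^ib)\,d\sigma(b)-x_i^2/2,\qquad \|\sqrt\lambda\,\bar v_i'\mathbf Z^i\|=x_i\big(\sqrt{x_i^2+p_0}+\zeta_2\big).$$
Each differs from its true counterpart by at most $e_i+2$ in $L^1$. Under $P_i$, the variables $\zeta_1,\zeta_2$ are sub-Gaussian with absolute constants. The entropy inequality therefore bounds their true second moments by $C(1+e_i)$.

A cap $\{b:b'z\ge\rho\}$, with $\|z\|=1$, has measure at least $C^{-1}p_0^{-1/2}(1-\rho^2)^{(p_0-1)/2}$. Take $\rho^2=x_i^2/(x_i^2+p_0)$. The expression for $\mathbf Z^i$ is then at least
$$\frac{x_i^2}2-\frac{p_0}2\log\Big(1+\frac{x_i^2}{p_0}\Big)-x_i|\zeta_2|-C\log p.$$
Now use $y-\log(1+y)\ge\alpha y-2c(\alpha)$, sum over $i$, and apply (9) with the Cauchy–Schwarz inequality. We obtain
$$E\{\log M_0-p\,c(\alpha)-\log M_m\}_+\le C_\eta\,p/\sqrt m+o(p). \tag{10}$$

*Step 4: conclusion.* The sum of the increments observed in $\mathcal H_0$ has the same joint law with $(u,\mathbf Y)$ as $X_{A+\alpha S}$. Since $A+\alpha S\ge t_{j+1}$, (4) and Lemma 1 give $\log M_0\ge h_j-o(p)$ whp.

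Let $\mathcal B_0$ consist of the unit vectors whose first coordinate is $\sqrt A$ and whose next $m$ blocks of $p_0$ coordinates each have squared length $\lambda$. For such $\beta$, the corresponding columns of $\mathbf Z$ are distributed as $(X_A/\sqrt A,\mathbf Z^1,\dots,\mathbf Z^m)$ given the $\beta_i$. The statistic $M_m$ is a function of these and $\mathbf Y$, and is invariant under rotations within blocks. The Dirichlet density and Stirling's formula give $\log\sigma(\mathcal B)\ge\frac p2\log S-O(r_j)$.

Apply Lemma 2 to $G=M_m$, with $\tau=h_j-pc(\alpha)-\eta p$ on $B$ and $\tau=-\infty$ off $B$. By (8) and (10), the claim fails with probability at most $C_\eta/\sqrt m+o(1)$. Since $m$ is arbitrary, (b) follows. ∎

### 3.2. An upper bound for $K$

For a matrix $x$ with columns $x_1,\dots,x_L$, put $\|x\|_a=\sum_ia_i\|x_i\|$, and write $\operatorname{dist}_a$ for the associated distance. The next lemma is proved in the Appendix.

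**Lemma 3.** *Let $0<a_1\le 2L$ and $0<a_2,\dots,a_L\le\theta\le1$. Let $D\subset\mathbb R^{n\times L}$ have standard normal measure at least $1/2$. With probability at least $1-e^{-y^2/C_L}$, every $p\times L$ matrix $O$ with orthonormal columns satisfies*
$$\operatorname{dist}_a(WO,D)\le(a_1+C_L\sqrt\theta)\sqrt p+C_L+y.$$

Put $Q_0=[-\eta,t_1)$ and $Q_j=[t_j,t_{j+1})$ for $j\ge1$. Unit vectors form a *$j$-simplex* if all their pairwise inner products lie in $Q_j$.

**Proposition 2.** *Fix $L\ge1$, and let $\eta$ be small in terms of $L$. Draw $b_1,\dots,b_L$ independently from the posterior. Whp, if $\beta,b_1,\dots,b_L$ form a $j$-simplex for some $j$, then*
$$K\le\psi_{j+2}+\omega_Lp+O(r_j),\qquad \omega_L=\frac{\log(L+1)}{2L}+C_L\eta^{1/4}.$$

**Proof.** Let $\mathcal G_j$ be the set of $L$-tuples that form a $j$-simplex with $\beta$. Put
$$J_j=\int_{\mathcal G_j}\prod_{i=1}^Lf(\mathbf Zb_i)\,d\sigma^L.$$
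The posterior probability of $\mathcal G_j$ is $J_je^{-LK}$. Whp the draws avoid every $\mathcal G_j$ for which this is below $1/N_j$. So it suffices to show that, outside an event of probability $O(1/N_j)$,
$$\log J_j\le L(\psi_{j+2}+\omega_Lp)+O(r_j). \tag{11}$$

Condition on $(\beta,u,\mathbf Y)$, with $\|u\|\le N_j$. Write $t=t_j$, $d=1-t$ and $s=t+2L\eta d$. For a fixed tuple in $\mathcal G_j$, put $\rho_i=b_i'\beta$ and $\Omega_{ik}=b_i'b_k-\rho_i\rho_k$. Then
$$x=(\mathbf Zb_1,\dots,\mathbf Zb_L)=u\rho'+g\,\Omega^{1/2},\qquad g=WO,$$
where $O$ has orthonormal columns.

The Gram matrix of the simplex is at least $(1-L\eta)dI$, and so is its Schur complement $\Omega$. Hence $\Sigma=\Omega-(1-s)I$ is positive definite. Also $\|\Sigma-td\mathbf 1\mathbf 1'\|_{\rm op}\le5L\eta d$. The eigenvalues $a_1^2\ge\dots\ge a_L^2$ of $\Sigma/(1-s)$ therefore satisfy
$$a_1^2\le Lt+C_L\eta,\qquad a_i^2\le C_L\eta\quad(i\ge2).$$

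Represent the law of $x$ by
$$y=u\rho'+\xi\Sigma^{1/2},\qquad x=y+\sqrt{1-s}\,\tilde\xi,$$
with independent standard normal matrices $\xi,\tilde\xi$. The column $y_i$ is distributed as $\pm X_{|\rho_i|}$ plus independent $N(0,(s-|\rho_i|)I)$ noise. Averaging $f_s(y_i)$ over this noise gives $f_{|\rho_i|}(\pm X_{|\rho_i|})$, and $|\rho_i|\le t_{j+2}$. By the definition of $h_{j+2}$ and Markov's inequality, the event
$$\mathcal A=\{\max_if_s(y_i)\le8Le^{h_{j+2}}\}$$
has probability at least $3/4$ for large $p$. With $\Gamma(x)=\Pr(\mathcal A\mid x)$,
$$E\Big\{\Gamma(x)\prod_if(x_i)\Big\}=E\Big\{1_{\mathcal A}\prod_if_s(y_i)\Big\}\le(8Le^{h_{j+2}})^L. \tag{12}$$

We next bound $\Gamma$ from below. The set $D$ of values of $g$ for which $\Gamma\ge1/2$ has normal measure at least $1/2$. Use the eigenbasis of $\Sigma$. Given $g$, the matrix $y$ is normal with fixed covariance, and changing $g$ by $z$ shifts its mean by Mahalanobis distance at most $\|z\|_a$. The Neyman–Pearson lemma gives
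$$\Gamma\ge\Phi\{-\operatorname{dist}_a(g,D)\}.$$

To treat all tuples at once, take an $N_j^{-C}$-net of the possible pairs $(\rho,\Omega)$. It has $N_j^{O(1)}$ points. For each tuple, use the function $\Gamma$ of the nearest net point. The eigenvalues of $\Omega$ lie in $[1/(2N_j),L]$. For $C$ large and $\|x\|\le2LN_j$, this rounding changes the density of $x$ by a factor of at most two, and moves $g$ by at most one in $\|\cdot\|_a$.

Apply Lemma 3 at every net point. Outside an event of probability $O(1/N_j)$, all tuples in $\mathcal G_j$ satisfy $\|x\|\le2LN_j$ and
$$-\log\Gamma(x)\le Ltp/2+C_L\eta^{1/4}p+O(r_j). \tag{13}$$

Under $\sigma^L$, the inner products have a density equal to $p^{O(1)}$ times the Gram determinant to the power $(p-L-2)/2$. On $\mathcal G_j$ that determinant is at most $d^L(1+Lt)(1+L\eta)^{L+1}$. Hence
$$\log\sigma^L(\mathcal G_j)\le\tfrac{Lp}2\log d+\tfrac p2\log(L+1)+C_L\eta p+O(r_j). \tag{14}$$

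Restrict the integral $J_j$ to the tuples that satisfy (13) and $\|x\|\le2LN_j$. Outside the exceptional event, this does not change it. Bound its mean by (12)–(14), and apply Markov's inequality with factor $N_j$. This proves (11). ∎

## 4. The best attainable accuracy

### 4.1. Development

Fix $\epsilon\in(0,1/2)$ and define
$$E_+=\{\Delta((1+\epsilon)p)<(1-\epsilon)\delta\},\qquad E_-=\{\Delta((1-\epsilon)p)\ge(1+\epsilon)\delta\}.$$
We show that error $\delta$ is attainable on $E_+$ and unattainable on $E_-$.

Put $\phi(x)=c(1-e^{-x})=(x-1+e^{-x})/2$. Choose $x_0$ such that $\epsilon\phi(x)\ge2+\epsilon x/4$ for $x\ge x_0$, and put $M=e^{x_0+1}$. Choose $L$ large and then $\eta$ small, so that
$$\omega_L+6\eta<\epsilon\phi(\epsilon/3),\qquad\omega_1\le\tfrac12,\qquad 1/L+3\eta\le\epsilon/8.$$
Call an index $j$

- *far* if $1-t_j>M\delta$;
- *near* if $1-t_j<\delta/M$;
- *wrong* if $E_+$ holds and $1-t_j>(1-\epsilon/2)\delta$, or if $E_-$ holds and $1-t_j<(1+\epsilon/2)\delta$.

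*Excluding wrong simplices.* We claim that whp $L$ posterior draws do not form a $j$-simplex with $\beta$ for any wrong $j$. We also claim that whp a single draw $b$ does not have $b'\beta\in Q_j$ for any wrong $j$ that is far or near.

On $E_+$, let $T$ be a record for $(1+\epsilon)p$ with $1-T<(1-\epsilon)\delta$. On $E_-$, let $T$ be the last maximizer of $\ell-(1-\epsilon)pc$. For a wrong $j$, put
$$x=\Big|\log\frac{1-T}{1-t_{j+3}}\Big|.$$
Then $x\ge\epsilon/3$, and $x\ge x_0$ if $j$ is far or near. We have $t_{j+3}<T$ on $E_+$ and $t_{j+3}>T$ on $E_-$. In both cases the choice of $T$ gives
$$(\ell-pc)(T)-(\ell-pc)(t_{j+3})\ge\epsilon p\,|c(T)-c(t_{j+3})|\ge\epsilon p\,\phi(x).$$

Let $i$ be the first index with $t_i\ge T$. Up to a factor of two, $\delta$ lies between $1-T$ and $1-t_{j+3}$. So $r_i$ and $r_j$ are at most $x+o(p)$, and (6) gives
$$\psi_i-\psi_{j+2}\ge\{\epsilon\phi(x)-\eta\}p-o(p)-O(x).$$

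If $x\ge x_0$, Proposition 1(a) yields
$$K-\psi_{j+2}\ge(1-\eta+\epsilon x/4)p-o(p)-O(x).$$
This contradicts Proposition 2, for one draw as well as for $L$ draws.

If $x<x_0$, then $i$ belongs to a nonrandom set of boundedly many indices with $r_i=o(p)$. Proposition 1(b) yields
$$K-\psi_{j+2}\ge\{\epsilon\phi(\epsilon/3)-6\eta\}p-o(p),$$
which contradicts Proposition 2 for $L$ draws. Both claims follow.

*Finding simplices.* Colour each pair of distinct unit vectors by its inner product. Use one colour for values below $-\eta$, one for all far cells, one for all near cells, and one for each remaining cell $Q_j$. The number of colours is bounded.

By Ramsey's theorem there is a constant $R_0$ such that any $R_0$ vectors contain a monochromatic set of more than $\max(L,1+1/\eta)$ vectors. Call such a set a clique. Its colour cannot be the first one, since the sum of its vectors would then have negative squared length.

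Draw $b_1,\dots,b_R$ from the posterior, for a constant $R\ge4R_0/\epsilon$. Given the data, $\beta,b_1,\dots,b_R$ are independent and identically distributed. The two claims hold whp for all subsets of these draws.

*Error $\delta$ is unattainable on $E_-$.* Let $\hat\beta$ be any estimator, normalized to unit length. Consider the two caps $\{b:\pm b'\hat\beta\ge\sqrt{1-\delta}\}$. Of the vectors in either cap, all but fewer than $R_0$ belong to a clique inside that cap. By exchangeability, the probability that $\beta$ lies in a cap but in no such clique is at most $2R_0/R$.

The mean of $L+1$ vectors in one cap has squared length at least $1-\delta$. If their inner products are all below $t_{j+1}$, this forces
$$1-t_j\le e^\eta(1+1/L)\delta<(1+\epsilon/2)\delta.$$
On $E_-$, a clique in a cap therefore has the near colour or the colour of a wrong cell. The claims exclude both for cliques containing $\beta$. Thus
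$$\Pr\{1-R^2(\hat\beta)\le\delta,\ E_-\}\le\epsilon/2+o(1). \tag{15}$$

*Error $\delta$ is attainable on $E_+$.* By the same counting, $\beta$ belongs to a clique with probability at least $1-R_0/R$. On $E_+$, whp its colour is either near or a cell with $1-t_j\le(1-\epsilon/2)\delta$. Let $\bar b$ be the mean of $L$ other members of the clique. In the first case $\|\beta-\bar b\|^2\le2\delta/M$. In the second, expanding the square gives
$$\|\beta-\bar b\|^2\le(1-t_j)(1+1/L+3\eta).$$
In either case $1-R^2(\bar b)\le(1-\epsilon/4)\delta$. So one of the $\binom RL$ averages of $L$ draws is accurate enough, and it remains to select it.

Append $p_1=\lceil\sqrt p\,\rceil$ independent standard normal predictors. Carry out the construction in dimension $p+p_1$, with $\epsilon/2$ in place of $\epsilon$. For large $p$ the corresponding event contains $E_+$. The construction is equivariant under rotations. Hence its guarantee holds for the padded $\beta$, and the component of each average orthogonal to $\beta$ has a uniformly distributed direction.

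After normalization, the squared length of an average on the appended coordinates is therefore
$$\{1-R^2(\bar b)\}\,(p_1/p)\,\{1+o_P(1)\}.$$
Select the average for which this is smallest, and delete the appended coordinates. Deleting them cannot decrease $R^2$. The resulting estimator satisfies
$$\Pr\{1-R^2(\hat\beta)>\delta,\ E_+\}\le\epsilon/2+o(1). \tag{16}$$

Inequalities (15) and (16) hold along every sequence with $\log(2n/\delta)=o(p)$. With the approximation argument in the Appendix, they prove the following theorem.

**Theorem 1.** *For each $\epsilon\in(0,1/2)$ there is a constant $C(\epsilon)$ with the following property. For every law $P$ in the single-index model of Section 2.1, and all $n,p$ and $\delta\in(0,1]$ with $p\ge C(\epsilon)\log(2n/\delta)$,*
$$\Pr\{\Delta((1+\epsilon)p)<(1-\epsilon)\delta\}-\epsilon\ \le\ V(P,\delta)\ \le\ \Pr\{\Delta((1-\epsilon)p)<(1+\epsilon)\delta\}+\epsilon .$$

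Some allowance in $p$ is natural, because $\Delta$ can jump; see Section 5.2. The constant does not depend on $P$, so the theorem also applies to the least favourable prior of a class.

**Corollary 1.** *Let $\mathcal P$ be a dominated class of laws as in Section 2.1. Under the same condition on $n,p,\delta$, the minimax success probability*
$$\sup_{\hat\beta}\inf_{P\in\mathcal P,\ \beta}\Pr\{1-R^2(\hat\beta)\le\delta\}$$
*lies between the infima, over finite mixtures of members of $\mathcal P$, of the two bounds in Theorem 1.*

**Proof.** Take $\beta$ uniform. For a dominated family, the randomized rules with values in the sphere form a weakly compact convex set. Each success probability is affine and upper semicontinuous on this set. By the minimax theorem of Fan (1953), the displayed quantity equals the infimum of $V$ over finite mixtures. ∎

The next corollary, proved in the Appendix, is convenient for calculation.

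**Corollary 2.** *Suppose that $u$ has a conditional density given $\mathbf Y$. Put $D(x)=\ell(1)-\ell(1-x)$ and $\mu(x)=ED(x)$. Let $\delta\to0$ with $\log(n/\delta)=o(p)$. Assume that, for constants $\gamma\in(0,1]$ and $c_0>0$,*

(a) *$\mu(x\delta)/p\to x^\gamma/(2\gamma)$ for every $x>0$;*

(b) *$\mu(x\delta)\ge c_0px^\gamma$ for $1\le x\le1/\delta$;*

(c) *$\operatorname{var}D(x)\le o(p)\{1+\mu(x)\}+o\{1/\log(1/\delta)\}\,\mu(x)^2$, uniformly in $x$.*

*Then $V(P,a\delta)\to1$ for each $a>1$, and $V(P,a\delta)\to0$ for each $0<a<1$.*

When this conclusion holds we call $\delta$ the *optimal error*.

### 4.2. An algorithm that attains the bound

1. If $u$ has no positive conditional density, add a little noise to $\mathbf Z$, as in the Appendix.
2. Append $\lceil\sqrt p\,\rceil$ artificial standard normal predictors.
3. Draw $R$ directions from the posterior of the enlarged problem.
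4. Normalize the average of each subset of $L$ draws.
5. Take the average with least weight on the artificial predictors, and delete those coordinates.

The numbers $R$ and $L$ depend only on $\epsilon$. We do not claim that step 3 is computationally feasible in general.

## 5. Three examples

Assume throughout that $\log n=o(p)$.

### 5.1. A known link with a sliced response

Let the observations be a random sample from a fixed law in which $Y$ takes finitely many values. Then $\mu(x)=n\,e(x)$, where $e(x)$ is the mutual information lost per observation at noise level $x$. Suppose that $e(x)\sim Ax^\gamma$ as $x\to0$, with $A>0$ and $0<\gamma\le1$, and that $p=o(n)$. The optimal error is
$$\delta=\Big(\frac p{2\gamma An}\Big)^{1/\gamma}. \tag{17}$$

Conditions (a) and (b) hold because $e$ is monotone and $e(x)\sim Ax^\gamma$. For (c), each summand $z$ of $D(x)$ satisfies $Ee^{-z}\le1$ and $\Pr(z>y)\le Ce^{-y}$. The inequality $z^2\le C(1+z_+)(z-1+e^{-z})$ then gives $Ez^2\le Ce(x)\log n+1/n$.

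Suppose, for instance, that the responses jointly reveal just the interval containing $\beta'Z$, with cut points $\theta_s$. Then $e(x)$ is the conditional entropy of that interval. Rescaling near each cut point gives $\gamma=1/2$ and
$$A=-2\sum_s\varphi(\theta_s)\int\Phi(z)\log\Phi(z)\,dz.$$
For model (3), the optimal error is about $1.93\,(p/n)^2$, although every marginal SIR matrix vanishes in the population. Opper and Haussler (1991) found the corresponding perceptron constant by taking first $p$ and then $n/p$ to infinity. Formula (17) holds in the whole range $\log n\ll p\ll n$.

### 5.2. Information at a fine scale

Replace the sign in (3) by $(-1)^{\lfloor\beta'Z/w\rfloor}$, where $w\to0$ at any rate. Suppose that
$$\frac{n\log2}{p\log(1/w)}\to a\in(0,\infty).$$
Always $\ell(t)\le n\log2$. Fix a small $\zeta>0$. The Fourier series of the square wave gives
$$|\ell(t)|\le Cn\,e^{-\pi^2(1-t)/2w^2}=o(p)\quad\text{for }1-t\ge w^{2-\zeta}.$$
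At $1-t=w^{2+\zeta}$, the conditional entropy of the square wave tends to zero, so $\ell(t)=\{1-o_P(1)\}\,n\log2$.

Compare these values with $kc(t)$ for $k/p$ close to one. In probability, $\Delta(k)\to1$ if $a<1$, and $\Delta(k)\to0$ if $a>1$. Apply Theorem 1 with fixed $\delta$. If $a<1$, every estimator has $R^2\to0$ under a uniform $\beta$. If $a>1$, some estimator has $R^2\to1$. Song et al. (2021) study the computational difficulty of such periodic links.

### 5.3. Unknown slice effects

Cut each of $q$ responses into $H$ slices, and regard the slices as fixed. Suppose that the slicings are balanced and pairwise orthogonal. Let $\Pi$ project onto the span of their centred indicators, which has dimension $\nu=q(H-1)$. Then $\mathbf Z'\Pi\mathbf Z/n$ is the sum of the marginal SIR matrices.

Give the slice effects a normal prior that explains a fraction $\lambda\le1/2$ of the variance of the index:
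$$u\sim N\{0,\ (1-\lambda)I+\lambda(n/\nu)\Pi\}.$$
Assume that $\log n\ll\nu\le n/2$ and that
$$\delta=\frac{p(1-\lambda)}{n\lambda}\Big\{1+\frac\nu{(n-\nu)\lambda}\Big\}\to0. \tag{18}$$
Then $\delta$ is the optimal error.

To verify this, put $g=(n-\nu)\lambda$ and $\tau=(\nu+g)/n$, so that $\delta=pn\tau(1-\tau)/g^2$. The normal entropy formula shows that $F(t)=E\ell(t)$ satisfies
$$2F'(1)=p/\delta,\qquad \frac{t(1-\lambda)}{1-\lambda t}\le\frac{F'(t)}{F'(1)}\le1.$$
This gives (a) and (b) with $\gamma=1$. Also, $D(x)$ is a martingale increment with variance $2\mu(x)$, plus $\frac12\int_{1-x}^1\|v_t\|^2dt$. The latter is a sum of independent nonnegative normal quadratic forms, identically distributed within groups of sizes $\nu$ and $n-\nu$. Thus $\operatorname{var}D\le4\mu+4\mu^2/\nu$, which gives (c).

Equally weighted mrSIR attains (18). It is the leading eigenvector of $\mathbf Z'\Pi\mathbf Z$ relative to $\mathbf Z'\mathbf Z$. Since $\delta\to0$, standard bounds for normal matrices give, in operator norm,
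$$\mathbf Z'(\Pi-\tau I)\mathbf Z=-g(I-\beta\beta')+o_P(g),\qquad\mathbf Z'\mathbf Z=nI+o_P(n).$$
Write the eigenvector as $\beta+z$ with $z\perp\beta$. The eigenvalue equation yields
$$\|z\|^2\sim g^{-2}\|(I-\beta\beta')W'(\Pi-\tau I)u\|^2\sim pn\tau(1-\tau)/g^2=\delta$$
in probability.

If the effects are instead spread over all balanced joint cells, the same calculation applies with $\nu=H^q-1$. In this model, the second term in (18) is the exact cost of the dimension of the response.

## 6. Conclusion

For a single index and standard normal predictors, the best attainable accuracy depends on the response only through one Bayes factor process, provided that $\log(2n/\delta)=o(p)$. This supplies a benchmark for any method of handling a multivariate response. Pooled marginal slicing reaches it for the additive normal effects of Section 5.3, and fails to identify the direction in Section 5.2.

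With several indices, one may reveal all but one direction and count the revealed indices as responses. Theorem 1 then gives a lower bound on the error. We have not proved a matching upper bound in that case, and we have not treated an unknown predictor covariance.

## Appendix

**Proof of Lemma 1.** For integers $h\ge0$, let $A_h=\{\ell_j^*>h-1\}$ and $g_h=\Pr(A_h\mid X_t,\mathbf Y)$. Given $X_t$, the earlier path is a Brownian bridge. Hence $g_h$ is the same under $P$, under the null law, and conditionally on $u$.

By the maximal inequality for nonnegative martingales, $A_h$ has null probability at most $2e^{1-h}$. So $\sum_h(h+1)^{-2}e^hg_h$ has null mean below $9$. By (4), outside an event of probability $9N_j^{-2}$,
$$\ell(t)\ge h-2\log(h+1)+\log g_h-2r_j\quad\text{for all }h.$$

Condition on $(u,\mathbf Y)$ and take $h=h_j$, so that $\Pr(A_h)>N_j^{-2}$. The coordinates of $X_{t_j}$ and $X_t$ have correlation at most $\varrho=e^{-\eta/2}$. Reverse hypercontractivity (Borell, 1982) gives
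$$E\,\phi_1(X_{t_j})\phi_2(X_t)\ge(E\phi_1\,E\phi_2)^{1/(1-\varrho)}$$
for functions with values in $[0,1]$. Take $\phi_1=\Pr(A_h\mid X_{t_j})$, and let $\phi_2$ be the indicator that $g_h\le N_j^{-4/(1-\varrho)}$. The left side equals $Eg_h\phi_2$, so $E\phi_2\le N_j^{-2}$. Thus, outside an event of probability $O(N_j^{-2})$,
$$\ell(t)\ge h_j-2\log(h_j+1)-O(r_j).$$
Apply this also at $t_{j+1}$. By (5), $\ell(t_{j+1})\le N_j^2$ outside an event of the same order. Hence $\log(h_j+1)=O(r_j)$. ∎

**Proof of Lemma 3.** We use the following theorem of Gordon (1985). Let $U_{ik}$ and $\tilde U_{ik}$ be centred normal arrays with a common constant variance. Suppose that their mean squared increments agree when the first index is fixed, and that otherwise those of $\tilde U$ are at least as large. Then, for any constants $z_{ik}$,
$$E\min_i\max_k(U_{ik}-z_{ik})\ge E\min_i\max_k(\tilde U_{ik}-z_{ik}).$$
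It extends to the index sets below by finite approximation.

Let $w$ range over the $n\times L$ matrices with $\|w_i\|=a_i$, and put $U(O,w)=\langle WO,w\rangle$. Write $o_i$ for the columns of $O$, and use Frobenius norms. Then
$$
\begin{aligned}
E\{U(O,w)-U(\bar O,\bar w)\}^2&=\|w-\bar w\|^2+2\sum_{i,k}\{o_i'(o_k-\bar o_k)\}(w_i'\bar w_k)\\
&\le\|w-\bar w\|^2+a_1^2\|o_1-\bar o_1\|^2+C_L\theta\|O-\bar O\|,
\end{aligned}
$$
with equality when $O=\bar O$. The last line is the mean squared increment of
$$\tilde U(O,w)=\langle g,w\rangle+\chi(O),\qquad\chi(O)=a_1\xi'o_1+\sqrt{C_L\theta}\;\Xi(O).$$
Here $g$ and $\xi$ are standard normal, $\Xi$ is Lévy's Brownian motion on $\mathbb R^{p\times L}$, and the three are independent. The variance of $\chi$ is constant, so adding one independent normal variable to $U$ equalizes the variances. Dudley's entropy bound gives
$$E\sup_O\chi(O)\le(a_1+C_L\sqrt\theta)\sqrt p.$$

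Let $D_r=\{z:\operatorname{dist}_a(z,D)\ge r\}$, which we may assume nonempty. Normal concentration gives $E\operatorname{dist}_a(g,D)\le C_L$, so $E\operatorname{dist}_a(g,D_r)\ge r-C_L$. Apply Gordon's theorem with first index $(O,z)$, $z\in D_r$, second index $w$, and constants $\langle z,w\rangle$. It gives
$$E\inf_O\operatorname{dist}_a(WO,D_r)\ge r-C_L-(a_1+C_L\sqrt\theta)\sqrt p.$$
Choose $r$ so that the right side equals $y$. The infimum is a $C_L$-Lipschitz function of $W$. It is therefore positive with probability at least $1-e^{-y^2/C_L}$. ∎

**Removal of the density assumption.** For $s<1$, let $P_s$ be the law of $(X_s/\sqrt s,\mathbf Y)$. It has a positive conditional density. Its data are obtained by replacing $\mathbf Z$ with $\sqrt s\,\mathbf Z+\sqrt{1-s}\,\tilde W$, where $\tilde W$ is an independent standard normal matrix. Hence $V(P_s,\delta)\le V(P,\delta)$. Any estimator can be approximated in probability by continuous functions of the data and its auxiliary randomness, so
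$$\liminf_{s\uparrow1}V(P_s,\delta')\ge V(P,\delta)\quad\text{for }\delta'>\delta.$$

The log Bayes factor process of $P_s$ is $\ell(st)$. In the original time scale, its records for $k$ are the running maxima of $\ell(t)-kc(t/s)$. The function $c(t/s)-c(t)$ is increasing, so each of these is an original record for $k$.

Conversely, let $k'<k$ and $T<1$. For $s$ close to one, $kc(t)-k'c(t/s)$ is increasing on $[0,T]$. So an original record for $k$ at $T$ gives a record of $P_s$ for $k'$. Writing $\Delta_s$ for the function $\Delta$ of $P_s$, we obtain
$$\Delta(k)\le\Delta_s(k)+1-s,\qquad\limsup_{s\uparrow1}\Delta_s(k')\le\Delta(k).$$
Apply the bounds already proved to $P_s$, with $\epsilon/3$ in place of $\epsilon$. Their constant does not depend on $s$. Letting $s\uparrow1$, with $n$ and $p$ fixed, completes the proof of Theorem 1. ∎

**Proof of Corollary 2.** Lemma 1 and (6) do not use the density assumption. By (a), (c) and Chebyshev's inequality, $D(x\delta)/p\to x^\gamma/(2\gamma)$ in probability. Since $\mu$ is monotone, this holds uniformly over the boundedly many grid points $x\delta=1-t_j$ with $x$ in a compact subset of $(0,\infty)$.

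By (b), (c) and a union bound, whp $D(1-t_j)\ge\mu(1-t_j)/2$ whenever $1-t_j\ge\delta$. By (4), whp $D(1-t_j)\ge-r_j$ for all $j$.

Fix the ratio $k/p>0$ and consider
$$p^{-1}\{\ell(1-x\delta)-\ell(1)-kc(1-x\delta)+kc(1-\delta)\}.$$
For each $x>0$ this tends in probability to
$$\frac k{2p}\log x-\frac{x^\gamma}{2\gamma}.$$
By (6), with $\eta$ arbitrarily small, the limit is also an asymptotic upper bound uniformly on compact sets. By (6) and the two bounds on $D$, the expression is whp below any given constant outside a sufficiently large compact subset of $(0,\infty)$.

The limit has the unique maximizer $(k/p)^{1/\gamma}$. Hence $\Delta(k)/\delta\to(k/p)^{1/\gamma}$ in probability. Apply Theorem 1 and let $\epsilon\downarrow0$. ∎
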